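# THE NUMBER OF LIMITS NEEDED FOR CONVEX MINIMIZATION OVER INFINITELY MANY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the successive minimization of $k\ge1$ lower semicontinuous convex functions over the intersection of countably many closed convex sets, when the optimal values are unknown and each step inspects finitely many of the sets. In a smooth and uniformly convex Banach space, a solution, if one exists, is obtained by $k+1$ iterated limits. We prove that no scheme with $k$ iterated limits solves all such problems, even for linear data in $\mathbb R^{k+1}$. In particular, no iterative scheme can dispense with the optimal value in a theorem of Kohsaka and Takahashi. For one continuous objective, we determine when a single strong limit is enough. As an application, no deterministic method using derivatives and proximal steps converges to a solution of every smooth convex bilevel problem in $\mathbb R^3$.

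*2020 Mathematics Subject Classification.* Primary 47J25, 90C25; Secondary 90C34, 03E15.

*Key words and phrases.* Convex minimization problem, convex feasibility problem, bilevel optimization, iterated limit, uniformly convex Banach space.

## 1. Introduction

Let $C_1,C_2,\dots$ be closed convex subsets of a real Banach space $E$, and let $f_1,\dots,f_k:E\to(-\infty,\infty]$ be proper lower semicontinuous convex functions. Put

$$M_0=\bigcap_{i=1}^\infty C_i,\qquad \alpha_j=\inf_{M_{j-1}}f_j,\qquad M_j=\{z\in M_{j-1}:f_j(z)=\alpha_j\}.\tag{1}$$

Our problem is to find a point of $M_k$ by a method which inspects finitely many of the sets $C_i$ at each step. We call the problem *consistent* if all $\alpha_j$ are finite and $M_k\ne\emptyset$. It is the convex feasibility problem for $k=0$, a convex program with infinitely many constraints for $k=1$, and a hierarchical minimization problem for $k\ge2$.

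Kohsaka and Takahashi [13] solved the case $k=0$ by a strongly convergent hybrid method in uniformly convex spaces with a uniformly Gâteaux differentiable norm. They deduced a strong convergence theorem for $k=1$ which needs neither a constraint qualification nor strict convexity of $f_1$. However, their iteration uses the optimal value $\alpha_1$.

Methods which do not use $\alpha_1$ have been widely studied, often with $M_0$ given as a set of fixed points or of minimizers. They assume more or conclude less. Yamada [19] proved strong convergence for smooth strongly convex objectives. Cabot [8] and Solodov [17] obtained $\operatorname{dist}(x_n,M_1)\to0$ for bounded solution sets in finite dimensions. Attouch, Czarnecki and Peypouquet [3] proved convergence under a condition linking the parameters to the geometry of the constraint; see also Moudafi and Maingé [14]. This leaves the question whether some method converges to a solution whenever one exists.

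The negative results known to us do not decide this. The examples of Bolte and Pauwels [7] concern particular algorithms. The results of [6, 15, 20] concern reaching a prescribed accuracy in finitely many steps. Obstructions of that kind are compatible with convergence, and they occur already for $k=0$.

In this paper, we answer the question in the negative and measure the obstruction exactly. Following Hansen's solvability complexity index [10], we count the iterated limits that a scheme needs.

* **Each unknown optimal value costs one limit.** In a smooth and uniformly convex space, $k+1$ strong limits solve every consistent problem (Theorem 3.1). If $\dim E>k\ge1$, no scheme with $k$ limits does so, even with weak limits and linear data. If $\dim E=\infty$, one problem defeats any given countable family of such schemes (Theorem 4.3).
* **When one limit is enough.** Let $E$ be smooth and uniformly convex, let $k=1$, and let $f_1$ be finite and continuous. One strong limit solves all consistent problems if and only if the level surfaces of $f_1$ above its infimum contain no segments and have a Kadec–Klee property. For every other such objective, we determine which assumptions on the rate of convergence of the truncated optimal values make one limit sufficient (Theorem 5.2).
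* **One smooth constraint is just as hard.** Suppose that $M_0\subset\mathbb R^{k+2}$ is the set of minimizers of a $C^\infty$ convex function, accessible through exact derivatives and proximal steps. Deterministic schemes still need $k+1$ limits (Theorem 6.2). Hence no such iteration always converges to a solution of a bilevel problem in $\mathbb R^3$. The same holds for minimizing a linear function over the intersection of two closed convex sets in $\mathbb R^4$ by projections.

The upper bound combines known ideas, namely regularization as in Attouch [2] and accumulated cuts as in [18]. Our main contribution is the lower bounds. The relation between iterated limits and the Borel hierarchy has been used for other problems in [9, 16], and Neumann [15] studied convex sets given by lists of half-spaces. We add two constructions. The first shows that each objective can simulate one quantifier. The second hides a list of constraints in a smooth function so that exact evaluations reveal only finitely many of them.

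## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The indicator function $\iota_C$ is $0$ on $C$ and $\infty$ elsewhere.

Let $E$ be smooth and uniformly convex, with duality mapping $J$. Such a space is reflexive, and weak convergence together with convergence of norms implies strong convergence. Put
$$\phi(z,y)=\|z\|^2-2\langle z,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the *generalized projection* $P_Cy$ is the unique minimizer of $\phi(\cdot,y)$ on $C$.

**Lemma 2.1** ([1, 11]). *Let $E$ be smooth and uniformly convex. Then $\phi(z,P_Cy)\le\phi(z,y)$ for $z\in C$ and $y\in E$. Moreover, $\phi(z,y_n)\to0$ implies $y_n\to z$.*

The next lemma is also well known. We include its short proof.

**Lemma 2.2.** *Let $E$ be smooth and uniformly convex and let $x\in E$. Let $h_1\le h_2\le\cdots$ be proper lower semicontinuous convex functions such that $h=\sup_nh_n$ is proper. Then the minimizers $x_n$ of $h_n+\phi(\cdot,x)$ converge strongly to the minimizer $\bar x$ of $h+\phi(\cdot,x)$.*

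*Proof.* Since $h_1$ has a continuous affine minorant, the minimizers exist and are unique. For the same reason, the inequality
$$h_n(x_n)+\phi(x_n,x)\le h(\bar x)+\phi(\bar x,x)$$
shows that $\{x_n\}$ is bounded. If $x_{n_i}\rightharpoonup v$, then $\liminf_i h_{n_i}(x_{n_i})\ge h(v)$ and $\liminf_i\phi(x_{n_i},x)\ge\phi(v,x)$. Hence $v=\bar x$ and $\phi(x_{n_i},x)\to\phi(\bar x,x)$. It follows that $\|x_{n_i}\|\to\|\bar x\|$, and so $x_{n_i}\to\bar x$. □

We now specify the admissible methods. The space and the objectives are fixed and may be used without restriction. The constraints are learned by asking *questions*. In Sections 3–5, a question is an index $i$, and its answer is the whole set $C_i$.

A *procedure* is a deterministic rule which, given the finite list of answers received so far, either asks another question or stops and returns a point of $E$. The rule need not be computable or continuous. A *scheme of height $h$* is a family of procedures $\Gamma_{n_1,\dots,n_h}$ indexed by $\mathbb N^h$. It *solves* a problem if all its procedures stop and their outputs satisfy
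$$\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_h}\in M_k,$$
where all the limits exist in norm. It solves the problem *weakly* if this holds with weak limits. Every deterministic iteration which uses finitely many of the sets at each step is a scheme of height one, whatever its memory and its rule for choosing parameters.

Finally, let $\Omega=\{0,1\}^{\mathbb N}$ be the Cantor space. In a metrizable space, the $\Sigma^0_1$ sets are the open sets. The $\Pi^0_m$ sets are the complements of $\Sigma^0_m$ sets, and the $\Sigma^0_{m+1}$ sets are the countable unions of $\Pi^0_m$ sets. The class $\Sigma^0_m$ is closed under countable unions, finite intersections and continuous preimages.

**Lemma 2.3** ([12, 22.3, 22.16 and 24.3]). *Let $k\ge1$.*

1. *There is a $\Sigma^0_{k+1}$ set $U\subset\Omega\times(\Omega\times\mathbb N)$ such that every $\Sigma^0_{k+1}$ subset of $\Omega\times\mathbb N$ is a section $U_\omega$ with $\omega\in\Omega$.*
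2. *For $\Sigma^0_{k+1}$ sets $A',B'\subset\Omega$, there are disjoint $\Sigma^0_{k+1}$ sets $A\subset A'$ and $B\subset B'$ with $A\cup B=A'\cup B'$.*
3. *Let $X\subset\Omega$, and let $s:X\to\mathbb R$ be a $k$-fold iterated pointwise limit of continuous functions on $X$. Then the preimage under $s$ of an open set is the intersection of $X$ with a $\Sigma^0_{k+1}$ subset of $\Omega$.*

## 3. Strong Convergence Theorem

For $y\in E$, define a cut by
$$H_i(y)=\{z\in E:\phi(z,P_{C_i}y)\le\phi(z,y)\}.\tag{2}$$
If $C_i=\{g_i\le0\}$ for a continuous convex function $g_i:E\to\mathbb R$, we may instead choose $p\in\partial g_i(y)$ and use
$$H_i(y)=\{z\in E:g_i(y)+\langle z-y,p\rangle\le0\}.\tag{3}$$
In both cases, $H_i(y)$ contains $C_i$ and is a closed half-space or all of $E$.

**Theorem 3.1.** *Let $E$ be a smooth and uniformly convex Banach space, let $k\ge0$, and suppose that problem (1) is consistent. Fix $x\in E$. For $m_1,\dots,m_k\in\mathbb N$, put $D_1=E$ and*
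$$\begin{cases}x_n=\displaystyle\operatorname*{argmin}_{z\in D_n}\Big\{\sum_{j=1}^km_jm_{j+1}\cdots m_k\,f_j(z)+\phi(z,x)\Big\};\\[3mm] D_{n+1}=D_n\cap H_1(x_n)\cap\dots\cap H_n(x_n)\qquad(n=1,2,\dots).\end{cases}$$
*Then, with all limits taken in norm,*
$$\lim_{m_k\to\infty}\cdots\lim_{m_1\to\infty}\lim_{n\to\infty}x_n=P_{M_k}x .$$

*Proof.* The sets $D_n$ decrease and contain $M_0$, and all $f_j$ are finite on $M_k$. By Lemma 2.2, $\{x_n\}$ converges strongly to the minimizer $y_0$ of the function in braces over $\bigcap_nD_n$.

Fix $i$. We have $y_0\in H_i(x_n)$ for all $n\ge i$. In case (2), this gives $\phi(y_0,P_{C_i}x_n)\le\phi(y_0,x_n)\to0$, so $P_{C_i}x_n\to y_0$ by Lemma 2.1. In case (3), it gives $g_i(x_n)\le\langle x_n-y_0,p_n\rangle\to0$, because $\partial g_i$ is locally bounded. In either case $y_0\in C_i$. Thus $y_0$ is the minimizer over $M_0$.

For $0\le j\le k$, let $y_j$ be the minimizer of
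$$\iota_{M_j}+\sum_{l>j}m_l\cdots m_k\,f_l+\phi(\cdot,x).$$
The point $y_{j-1}$ does not change if $f_j$ is replaced by $f_j-\alpha_j$. As $m_j\to\infty$, the function $\iota_{M_{j-1}}+m_j\cdots m_k(f_j-\alpha_j)$ increases to $\iota_{M_j}$, and the remaining terms do not depend on $m_j$. Hence $y_{j-1}\to y_j$ by Lemma 2.2. Since $y_k=P_{M_k}x$, the theorem follows. □

## 4. Optimality of the Number of Limits

In this section, $k\ge1$ and $N\in\mathbb N\cup\{\infty\}$. For $d\in\mathbb N\cup\{\infty\}$, we give $\mathbb R^d$ the product topology and put $Q_d=[0,1]^d$. An affine function on $\mathbb R^d$ is understood to be nonconstant and to depend on finitely many coordinates.

A family $\{K(\omega)\}_{\omega\in\Omega}$ of nonempty subsets of $Q_d$ is said to be *of class $m$* if there are affine functions $a_1,a_2,\dots$ and $\Sigma^0_m$ sets $W_1,W_2,\dots\subset\Omega$ such that
$$K(\omega)=\{y\in Q_d:a_n(y)\le0\text{ for every }n\text{ with }\omega\in W_n\}.\tag{4}$$
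The following lemma trades one quantifier for one linear objective.

**Lemma 4.1.** *Let $m\ge1$ and let $\{K(\omega)\}$ be of class $m+1$ in $Q_d$. Then there is a family $\{L(\omega)\}$ of class $m$ in $[0,1]\times Q_d$ such that the set of minimizers of the first coordinate on $L(\omega)$ has the form $\{t(\omega)\}\times K(\omega)$.*

*Proof.* Each $W_n$ in (4) is a countable union of $\Pi^0_m$ sets. By repeating the functions $a_n$, we may assume that each $W_n$ is itself $\Pi^0_m$. By scaling, we may assume that $a_n^+=\max\{a_n,0\}\le1$ on $Q_d$. Put
$$h_\omega(y)=\sum_{n:\,\omega\in W_n}2^{-n}a_n^+(y)+\sum_{n:\,\omega\notin W_n}2^{-n},$$
$$L(\omega)=\{(t,y)\in[0,1]\times Q_d:t\ge h_\omega(y)\}.$$
Then $0\le h_\omega\le1$ on $Q_d$. The first sum vanishes exactly on the nonempty set $K(\omega)$, and the second does not depend on $y$. So the minimizers have the asserted form.

For a finite set $S\subset\mathbb N$, put
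$$h_S=\sum_{n\notin S}2^{-n}a_n^++\sum_{n\in S}2^{-n},\qquad W_S'=\bigcap_{n\in S}(\Omega\setminus W_n).$$
The set $W'_S$ is $\Sigma^0_m$. Since $a_n^+\le1$, we have $h_\omega=\sup\{h_S:\omega\in W'_S\}$ on $Q_d$.

The set $\{(t,y)\in[0,1]\times Q_d:t\ge h_S(y)\}$ is compact and convex, and it does not depend on $\omega$. By the separation theorem and the Lindelöf property, it is defined by countably many affine inequalities. Attach the set $W'_S$ to each of them. As $S$ varies, we obtain a representation of class $m$ for $\{L(\omega)\}$. □

**Lemma 4.2.** *Let $E$ be a Banach space with $\dim E\ge k+N$. There are $f_1,\dots,f_k\in E^*$ and nonconstant continuous affine functions $b_n^\omega$ on $E$ $(n\in\mathbb N,\ \omega\in\Omega)$ with the following properties.*

1. *For each $n$, the mapping $\omega\mapsto b_n^\omega$ is locally constant and takes at most two values.*
2. *For each $\omega$, problem (1) with $C_n=\{b_n^\omega\le0\}$ is consistent. We denote its sets by $M_j(\omega)$.*
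3. *For each integer $i$ with $1\le i\le N$, let $\Omega_i\subset\Omega$, and let $\Phi_i:\Omega_i\to E$ be a $k$-fold iterated pointwise weak limit of continuous mappings on $\Omega_i$. Then there is $\omega\in\Omega$ such that $\Phi_i(\omega)\notin M_k(\omega)$ for every $i$ with $\omega\in\Omega_i$.*

*If $N<\infty$ and $E=\mathbb R^{k+N}$, or if $N=\infty$ and $E=\ell^2$, then the $f_j$ can be taken to be the first $k$ coordinates, with each $M_0(\omega)$ a compact subset of the unit cube.*

*Proof.* Take $U$ from Lemma 2.3 (1) and put
$$A_i'=\{\omega:(\omega,\omega,2i-1)\in U\},\qquad B_i'=\{\omega:(\omega,\omega,2i)\in U\}.$$
Let $A_i\subset A_i'$ and $B_i\subset B_i'$ be given by Lemma 2.3 (2). Since they are disjoint, the sets
$$K(\omega)=\{y\in Q_N:\ y_i=0\text{ whenever }\omega\in A_i,\ \ y_i=1\text{ whenever }\omega\in B_i\}$$
are nonempty. They form a family of class $k+1$.

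Put $d=k+N$. Applying Lemma 4.1 $k$ times, we obtain a family $\{L(\omega)\}$ of class one in $Q_d$. Successive minimization of the first $k$ coordinates on $L(\omega)$ leaves a set $\{t(\omega)\}\times K(\omega)$ with $t(\omega)\in Q_k$.

Represent $\{L(\omega)\}$ as in (4). Open subsets of $\Omega$ are countable unions of clopen sets, so we may assume that each $W_n$ is clopen. We also include the inequalities defining $Q_d$, with $W_n=\Omega$.

Choose a biorthogonal system $(e_j,e_j^*)$ of length $d$ in $E$ with $\sum_j\|e_j\|<\infty$, and put $\pi z=(\langle z,e_j^*\rangle)_j$. Then $\pi(E)\supset Q_d$. Define $f_j=e_j^*$ and
$$b_n^\omega=\begin{cases}a_n\circ\pi&(\omega\in W_n),\\-e_1^*&(\omega\notin W_n).\end{cases}$$
We have $M_0(\omega)=\pi^{-1}(L(\omega))$ and $M_k(\omega)=\pi^{-1}(\{t(\omega)\}\times K(\omega))$. This proves properties 1 and 2. For the last assertion of the lemma, use the standard basis in $\mathbb R^d$. In $\ell^2$, multiply the $j$th standard basis vector by $2^{-j}$, and note that positive multiples of the objectives define the same problem.

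To prove property 3, put $s_i(\omega)=\langle\Phi_i(\omega),e^*_{k+i}\rangle$. By Lemma 2.3 (3), there are $\Sigma^0_{k+1}$ sets $V_{2i-1}$ and $V_{2i}$ with
$$V_{2i-1}\cap\Omega_i=\{s_i\ne0\},\qquad V_{2i}\cap\Omega_i=\{s_i\ne1\}.$$
Choose $\omega$ such that $U_\omega=\bigcup_nV_n\times\{n\}$. For this $\omega$, membership in $A_i'$ is equivalent to membership in $V_{2i-1}$, and membership in $B_i'$ is equivalent to membership in $V_{2i}$.

Suppose that $\omega\in\Omega_i$. Since $s_i(\omega)$ cannot equal both $0$ and $1$, we have $\omega\in A_i'\cup B_i'=A_i\cup B_i$. If $\omega\in A_i$, then $s_i(\omega)\ne0$, whereas $e^*_{k+i}=0$ on $M_k(\omega)$. If $\omega\in B_i$, then $s_i(\omega)\ne1$, whereas $e^*_{k+i}=1$ on $M_k(\omega)$. Hence $\Phi_i(\omega)\notin M_k(\omega)$. □

**Theorem 4.3.** *Let $k\ge1$, let $N\in\mathbb N\cup\{\infty\}$, and let $E$ be a Banach space with $\dim E\ge k+N$. There are $f_1,\dots,f_k\in E^*$ with the following property. For any $N$ schemes of height $k$ (countably many if $N=\infty$), there are closed half-spaces $C_1,C_2,\dots$ such that problem (1) is consistent and none of these schemes solves it, even weakly.*

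*Proof.* Use the problems of Lemma 4.2. If a procedure stops on the problem with parameter $\omega$, it has received finitely many answers. By property 1, it receives the same answers, and returns the same point, for all $\omega'$ near $\omega$.

Let $\Omega_i$ be the set of $\omega$ for which all procedures of the $i$th scheme stop and all its iterated weak limits exist. Let $\Phi_i(\omega)$ be the final limit. Property 3 gives the required problem. □

For $k=N=1$, the theorem says that every iterative scheme fails on some linear program with countably many constraints in the unit square. So the optimal value cannot be dispensed with in [13, Theorem 4.1]. More generally, we have the following.

**Corollary 4.4.** *Let $E$ be smooth and uniformly convex, let $1\le u\le k$, and let $\dim E>u$. Suppose that the values $\alpha_j$ are supplied to the scheme except at $u$ fixed levels. Then the least height which suffices, for every choice of objectives, to solve all consistent problems is $u+1$.*

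*Proof.* Let $G$ be the intersection of the sets $\{f_j\le\alpha_j\}$ over the supplied levels. Add $G$ to the constraints and delete these levels. Since $G\supset M_k$, induction on $j$ shows that each $M_j$ is replaced by $M_j\cap G$. The solution set is therefore unchanged, and Theorem 3.1 gives height $u+1$. For the lower bound, put $f_j=0$ at the supplied levels and apply Theorem 4.3 to the others. □

**Remark 4.5.** (a) The dimension $k+1$ cannot be lowered for coordinate objectives on the cube. If $M_0\subset[0,1]^k$ in Euclidean $\mathbb R^k$, the solution is the point of least norm of $M_{k-1}$. Theorem 3.1 finds it with $k$ limits.

(b) Randomization with almost sure success does not help. Suppose that a random scheme of height $k$ in $\mathbb R^{k+1}$, with measurable outputs, solves each problem of Lemma 4.2 almost surely. Project its outputs onto the cube and take expectations. By dominated convergence, the resulting mappings are continuous in $\omega$ and their iterated limit exists. It lies in $M_k(\omega)$ by convexity, contrary to property 3.

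## 5. When One Limit Suffices

Let $E$ be smooth and uniformly convex, let $k=1$, and let $f=f_1:E\to\mathbb R$ be continuous and convex. We say that $f$ satisfies *condition* (W) if the following hold at every $z$ with $f(z)>\inf_Ef$:

* (W1) $f$ is not constant on any nondegenerate segment with midpoint $z$;
* (W2) if $z_n\rightharpoonup z$ and $f(z_n)\le f(z)$ for all $n$, then $z_n\to z$.

Put $K_n=C_1\cap\dots\cap C_n$. Let $\mathcal R$ be a set of positive nonincreasing sequences tending to zero. We denote by $\mathcal P(\mathcal R)$ the class of consistent problems for which some $r\in\mathcal R$ satisfies
$$\alpha_1-\inf_{K_n}f\le r_n\qquad\text{for all large }n.$$
The scheme is not told which $r$ applies. We call $\mathcal R$ *dominated* if there is a positive sequence $\rho_n\to0$ such that each $r\in\mathcal R$ satisfies $r_n\le\rho_n$ for all large $n$. For example, the set of all sequences $cn^{-s}$ with $c,s>0$ is dominated. The set of all positive nonincreasing null sequences is not.

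**Lemma 5.1.** *If (W) fails, there are $z\in E$, $\delta>0$ and nonempty bounded closed convex sets $D_1\supset D_2\supset\cdots$ with the following properties.*

1. *Every minimizer $y$ of $f$ on $D_j$ satisfies $\|y-z\|\le\delta$ if $j$ is even, and $\|y-z\|\ge3\delta$ if $j$ is odd.*
2. *The numbers $\gamma_j=\min_{\bigcap_iD_i}f-\min_{D_j}f$ are positive, nonincreasing and tend to zero.*

*Proof.* There are $z$ with $f(z)>\inf_Ef$, a number $\delta>0$ and a bounded sequence $\{y_n\}$ such that
$$f(y_n)\le f(z),\qquad\|y_n-z\|\ge4\delta,\qquad\langle y_n-z,p\rangle\to0\quad\text{for all }p\in\partial f(z).$$
Indeed, if (W2) fails, take a subsequence of a sequence violating it. If (W1) fails, let every $y_n$ be the same endpoint of the segment, and apply the subgradient inequality at both endpoints.

We may assume that $z=0$ and $f(0)=0$. Put $R=\sup_n\|y_n\|$ and $\eta=\delta/(10R)$. Choose $v$ with $f(v)<0$, and choose $p\in\partial f(0)$ such that $\langle v,p\rangle$ equals the directional derivative $f'(0;v)<0$. A sufficiently small positive multiple $c$ of $v$ satisfies $\|c\|\le R$ and $f(c)\le(1-\eta)\langle c,p\rangle$. Multiplying $f$ and $p$ by a positive constant, we may assume that $\langle c,p\rangle=-1$.

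Put $\tau_j=\eta^j$. For even $j$, let $z_j=0$. For odd $j$, let $z_j$ be a term of $\{y_n\}$ with $\langle z_j,p\rangle\ge-\eta\tau_j$. Define
$$q_j=(1-\tau_j)z_j+\tau_jc,\qquad D_j=\overline{\operatorname{co}}\{q_i:i\ge j\}.$$
These sets lie in the ball of radius $R$, and
$$f(q_j)\le-(1-\eta)\tau_j,\qquad\langle q_j,p\rangle\ge-(1+\eta)\tau_j.$$
In particular, $f\ge\langle\cdot,p\rangle\ge-2\tau_j$ on $D_j$, so $-2\tau_j\le\min_{D_j}f<0$. Since $q_{2j}\to0$, we have $0\in\bigcap_iD_i$. Property 2 follows.

Let $y$ minimize $f$ on $D_j$. Since $D_{j+1}$ is weakly compact, we can write $y=sq_j+(1-s)y'$ with $s\in[0,1]$ and $y'\in D_{j+1}$. Then
$$-(1-\eta)\tau_j\ge f(y)\ge\langle y,p\rangle\ge-s(1+\eta)\tau_j-2\eta\tau_j\ge-(s+3\eta)\tau_j .$$
Hence $1-s\le4\eta$, and
$$\|y-z_j\|\le\|y-q_j\|+\|q_j-z_j\|\le8\eta R+2\eta R=\delta .$$
This gives property 1. □

The first two parts of the next theorem use the classical methods of truncation and Tikhonov regularization. The third part shows that no other method can do more for these classes of problems. It is akin to Bakushinskii's theorem [5] that ill-posed linear equations cannot be regularized without knowing the noise level.

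**Theorem 5.2.** *Let $E$ be a smooth and uniformly convex Banach space, and let $f:E\to\mathbb R$ be continuous and convex.*

1. *If $f$ satisfies (W), a scheme of height one solves every consistent problem with objective $f$.*
2. *If $\mathcal R$ is dominated, a scheme of height one solves every problem in $\mathcal P(\mathcal R)$.*
3. *If (W) fails and $\mathcal R$ is not dominated, no scheme of height one solves every problem in $\mathcal P(\mathcal R)$.*

*In particular, a scheme of height one which solves all consistent problems with objective $f$ exists if and only if $f$ satisfies (W).*

*Proof.* (1) Let $x_n$ be the minimizer of least norm of $f$ on $K_n$, and let $x_n=0$ if there is no minimizer. The sets $L_n=K_n\cap\{f\le\alpha_1\}$ decrease to $M_1$. If $\alpha_1=\inf_Ef$, then $x_n=P_{L_n}0\to P_{M_1}0$ by Lemma 2.2.

Otherwise $M_1=\{z\}$ by (W1). If the diameter of $L_n$ did not tend to zero, convexity would give $\varepsilon>0$ and $z_n\in L_n$ with $\|z_n-z\|=\varepsilon$. All weak cluster points of $\{z_n\}$ lie in $M_1$, so $z_n\rightharpoonup z$, contrary to (W2). Thus, for large $n$, the set $L_n$ is bounded and $f$ attains its minimum over $K_n$ in $L_n$. Therefore $x_n\to z$.

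(2) Let $x_n$ minimize $f+\sqrt{\rho_n}\,\|\cdot\|^2$ on $K_n$, and put $z=P_{M_1}0$. For large $n$,
$$f(x_n)+\sqrt{\rho_n}\,\|x_n\|^2\le\alpha_1+\sqrt{\rho_n}\,\|z\|^2,\qquad f(x_n)\ge\alpha_1-\rho_n .$$
Hence $\limsup_nf(x_n)\le\alpha_1$ and $\|x_n\|^2\le\|z\|^2+\sqrt{\rho_n}$. Every weak cluster point lies in $M_1$ and has norm at most $\|z\|$, so it equals $z$. It follows that $x_n\rightharpoonup z$ and $\|x_n\|\to\|z\|$, and thus $x_n\to z$.

(3) Suppose that $\{\Gamma_n\}$ is such a scheme. Take $z$, $\delta$, $D_j$ and $\gamma_j$ from Lemma 5.1. Each nondecreasing $\sigma:\mathbb N\to\mathbb N$ defines a consistent problem by $C_i=D_{\sigma(i)}$. If $\sigma$ is eventually constant, this problem belongs to $\mathcal P(\mathcal R)$.

Fix $m$. There are finitely many nondecreasing $\sigma$ which take a constant value $j\in\{m,m+1\}$ at all $i\ge m$. For each of them, choose $n\ge m$ such that the output on this problem satisfies
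$$\|\Gamma_n-z\|<\tfrac32\delta\quad(j\text{ even}),\qquad\|\Gamma_n-z\|>\tfrac52\delta\quad(j\text{ odd}).\tag{5}$$
Choose $\nu(m)>m+1$ larger than every index asked for in these finitely many runs. We may take $\nu$ strictly increasing.

Some $r\in\mathcal R$ satisfies $r_{\nu(m)}\ge\gamma_m$ for infinitely many $m$. Otherwise, the sequence defined by $\rho_n=\gamma_m$ for $\nu(m)\le n<\nu(m+1)$ would dominate $\mathcal R$. Among these $m$, select $m_1<m_2<\cdots$ with $m_{s+1}>\nu(m_s)$. Let $j_s\in\{m_s,m_s+1\}$ have the parity of $s$, and put
$$\sigma(i)=j_s\qquad\text{for }\nu(m_{s-1})<i\le\nu(m_s),$$
where $\nu(m_0)=0$. Then $\sigma$ is nondecreasing. For $i$ in this range,
$$\alpha_1-\inf_{K_i}f=\gamma_{j_s}\le\gamma_{m_s}\le r_{\nu(m_s)}\le r_i,$$
so the problem belongs to $\mathcal P(\mathcal R)$.

Up to the index $\nu(m_s)$, the sequence $\sigma$ agrees with $\min\{\sigma,j_s\}$, which is one of the sequences considered for $m=m_s$. Hence, on the problem given by $\sigma$, (5) holds with $j=j_s$ for some $n\ge m_s$. Both alternatives of (5) occur infinitely often, so the outputs do not converge. This is a contradiction. □

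## 6. Application to Bilevel Problems and Splitting Methods

We now replace the list of constraints by one smooth function. Let $H$ be a Euclidean space or $\ell^2$. Let $\mathcal G(H)$ consist of all $C^\infty$ convex functions $g:H\to[0,\infty)$ whose gradient is $1$-Lipschitz and whose zero set is a nonempty compact subset of the unit cube. We consider (1) with
$$M_0=\operatorname{argmin}g=\{g=0\},$$
and with the first $k$ coordinates as objectives. A procedure may ask three kinds of questions, all answered exactly.

* (Q1) Given $y\in H$, return the germ of $g$ at $y$, and hence its value and all its derivatives there.
* (Q2) Given a Fréchet differentiable strongly convex function $h$, return the minimizer of $g+h$. This includes all proximal steps.
* (Q3) Given $(y,r)\in H\times\mathbb R$, return its metric projection onto the epigraph of $g$.

Azagra and Ferrera [4] showed that every closed convex subset of a separable Banach space is the zero set of a nonnegative $C^\infty$ convex function. We need more, since one exact value of such a function could encode all the constraints. We therefore use nested smooth maxima, in which a sufficiently violated constraint screens off all later ones.

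**Lemma 6.1.** *Let $\Lambda_1,\Lambda_2,\dots$ be nonempty finite sets of continuous affine functions on $H$. One can assign to each sequence $\ell\in\prod_n\Lambda_n$ a $C^\infty$ convex function $g_\ell\ge0$ with $1$-Lipschitz gradient, and to each finite initial segment a $C^\infty$ convex function $g_{\ell_1,\dots,\ell_n}$, such that*

1. *$g_\ell(z)=0$ if $\ell_n(z)\le-1$ for all $n$;*
2. *$g_\ell=g_{\ell_1,\dots,\ell_n}>0$ on the open set $\{z:\ell_n(z)>2+\|z\|\}$.*

*Proof.* Take a $C^\infty$ convex function $\psi$ on $\mathbb R$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Put $c=\max\psi''$ and $\mu(a,b)=b+\psi(a-b)$. The function $\mu$ is smooth, convex and nondecreasing in each variable. It satisfies
$$\max\{a,b\}\le\mu(a,b)\le\max\{a,b\}+1,$$
with equality on the left when $|a-b|\ge1$.

For positive numbers $\varepsilon_n$, define
$$R_nu=\mu(\ell_n,\varepsilon_nu),\qquad G_n=R_1R_2\cdots R_n0 .$$
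The operations $R_n$ preserve smoothness and convexity. Let $L_n\ge1$ bound $|a(0)|$ and $\|\nabla a\|$ for all $a\in\Lambda_n$.

The function $G_n$ involves only $\varepsilon_1,\dots,\varepsilon_{n-1}$. Further, $G_{n+1}(z)$ is a smooth function of $\varepsilon_n,\ell_1(z),\dots,\ell_{n+1}(z)$, and it reduces to $G_n(z)$ at $\varepsilon_n=0$. Since the sets $\Lambda_n$ are finite, we can choose the $\varepsilon_n$ successively, independently of $\ell$, so that:

* $\varepsilon_nL_{n+1}^2\le1/2$;
* $G_{n+1}-G_n$ and its derivatives up to order $n$ have norm at most $2^{-n}$ on the ball of radius $n$.

Then $G_n$ converges, with all derivatives and uniformly on bounded sets, to a $C^\infty$ convex function $G\ge0$.

Fix $m$. Put $u_{m+1}=0$ and $u_n=R_nu_{n+1}$ for $n\le m$. We claim that
$$0\le u_n(z)\le2L_n(1+\|z\|),\qquad\|\nabla u_n\|\le L_n,\qquad\|\nabla^2u_n\|\le8cL_n^2.\tag{6}$$
Suppose that (6) holds for $n+1$. Then $v=\varepsilon_nu_{n+1}$ satisfies
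$$0\le v(z)\le1+\|z\|,\qquad\|\nabla v\|\le1,\qquad\|\nabla^2v\|\le4c .$$
The first bound in (6) follows from the bounds for $\mu$. The second holds because $\nabla u_n$ is a convex combination of $\nabla\ell_n$ and $\nabla v$. The third follows from
$$\|\nabla^2u_n\|\le c\|\nabla\ell_n-\nabla v\|^2+\|\nabla^2v\|\le4cL_n^2+4c .$$
This proves (6) by downward induction. Since $u_1=G_m$, the gradient of $G$ is $8cL_1^2$-Lipschitz.

If $\ell_n(z)\le-1$ for all $n$, then every $G_m(z)$ is zero. If $\ell_n(z)>2+\|z\|$, then $\ell_n(z)>v(z)+1$, so $u_n(z)=\ell_n(z)$ for every $m\ge n$. Hence
$$G(z)=(R_1\cdots R_{n-1}\ell_n)(z)\ge\varepsilon_1\cdots\varepsilon_{n-1}\ell_n(z)>0 .$$
Dividing $G$ and $R_1\cdots R_{n-1}\ell_n$ by $8cL_1^2$, we obtain the required functions. □

**Theorem 6.2.** *Let $k\ge1$ and $N\in\mathbb N\cup\{\infty\}$. Let $H=\mathbb R^{k+N+1}$ if $N<\infty$, and $H=\ell^2$ if $N=\infty$. For any $N$ schemes of height $k$ which ask questions (Q1)–(Q3), there is $g\in\mathcal G(H)$ whose problem none of them solves, even weakly. On the other hand, one scheme of height $k+1$, using only values and gradients of $g$, solves the problem for every $g\in\mathcal G(H)$.*

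*Proof.* The last assertion is Theorem 3.1 with $C_i=\{g\le0\}$ and the cuts (3).

For the first assertion, write $H=E\times\mathbb R$, where the first $k$ coordinates belong to $E$. Denote the coordinate of the second factor by $t$. Take the functions $b_i^\omega$ and the sets $M_j(\omega)\subset E$ from Lemma 4.2. For $\omega\in\Omega$ and $\theta\in[0,1]$, consider the following affine functions on $H$:
$$b_i^\omega,\qquad\frac{\lfloor i\theta\rfloor}{i}-t,\qquad t-\frac{\lfloor i\theta\rfloor+1}{i}\qquad(i\in\mathbb N).$$
They are all nonpositive exactly on $Z=M_0(\omega)\times\{\theta\}$. List them as $a_1,a_2,\dots$ in a fixed pattern which repeats each of them infinitely often, and put $\ell_n=na_n-1$.

For each $n$, the function $\ell_n$ ranges over a finite set $\Lambda_n$ as $(\omega,\theta)$ varies. For fixed $\theta$, it is locally constant in $\omega$. We have $\ell_n\le-1$ on $Z$, and $\limsup_n\ell_n(z)=\infty$ for $z\notin Z$. Lemma 6.1 therefore gives a function $g_{\omega,\theta}\in\mathcal G(H)$ with zero set $Z$. Its solution set is $M_k(\omega)\times\{\theta\}$.

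Define the *centre* of a question to be $y$ in (Q1) and (Q3), and the minimizer of $h$ in (Q2). For $g=g_{\omega,\theta}$, associate with the question the unique point $p$ satisfying, respectively,
$$p=y,\qquad\nabla g(p)+\nabla h(p)=0,\qquad p-y+(g(p)-r)^+\nabla g(p)=0 .$$
The third equation says that $p$ minimizes $\|\cdot-y\|^2+((g-r)^+)^2$, and the answer to (Q3) is $(p,\max\{r,g(p)\})$. In all three cases, every differentiable convex function which agrees with $g$ near $p$ gives the same answer. Moreover, if $p\in Z$, then $\nabla g(p)=0$, and so $p$ is the centre.

Let $\mathcal F$ be the countable set of all the functions $g_{\ell_1,\dots,\ell_n}$ of Lemma 6.1. Call a question *reachable* if a procedure of one of the given schemes asks it after finitely many earlier questions, each answered correctly for some member of $\mathcal F$. The member may vary from question to question. There are countably many procedures, and each question has countably many such answers. Hence only countably many questions are reachable. Fix $\theta\in[0,1]$ different from the $t$-coordinate of the centre of every reachable question.

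Suppose that a reachable question is asked about $g_{\omega,\theta}$. Its centre is outside $Z$, so $p\notin Z$. Thus $\ell_n(p)>2+\|p\|$ for some $n$. By Lemma 6.1, $g_{\omega,\theta}$ agrees near $p$ with $g_{\ell_1,\dots,\ell_n}\in\mathcal F$, and so does $g_{\omega',\theta}$ for every $\omega'$ near $\omega$. The answer is therefore correct for a member of $\mathcal F$, and it is the same for all $\omega'$ near $\omega$.

By induction, every question that the procedures ask about $g_{\omega,\theta}$ is reachable. So the output of each procedure is locally constant in $\omega$ wherever the procedure stops. Let $\Omega_i$ be the set of $\omega$ for which all procedures of the $i$th scheme stop and its iterated weak limits exist. Let $\Phi_i(\omega)$ be the $E$-component of the final limit. Property 3 of Lemma 4.2 yields an $\omega$ for which every scheme fails. □

Taking $k=N=1$, we obtain the following.

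**Corollary 6.3.** *For each of the following problems, no deterministic method making finitely many evaluations per step always generates a sequence converging to a solution.*

1. *Minimize the first coordinate over $\operatorname{argmin}g$, where $g\in\mathcal G(\mathbb R^3)$ is accessible through values, derivatives and proximal steps.*
2. *Find $z\in\mathbb R^3$ with $z=P_{F(T)}Sz$. Here $Sz=z-(1,0,0)$, and $T$ is a firmly nonexpansive mapping with nonempty compact fixed point set $F(T)$, accessible through its values.*
3. *Minimize the first coordinate over $A\cap B\subset\mathbb R^4$. Here $B=\mathbb R^3\times\{0\}$, and $A$ is a closed convex set, accessible through its metric projection, such that $A\cap B$ is nonempty and compact.*

*Proof.* The first assertion is contained in Theorem 6.2. For the second, let $T$ be the proximal mapping of $g$. Then $F(T)=\operatorname{argmin}g$, and the equation says that $z$ minimizes the first coordinate on $F(T)$. For the third, let $A$ be the epigraph of $g$. □

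The second problem is the hierarchical fixed point problem of [14]. The third shows that the existence of a minimizer cannot by itself guarantee convergence to a solution for any deterministic proximal splitting method, however its parameters are adapted.

We finally show that dimension three is the least possible in Corollary 6.3 (1).

**Proposition 6.4.** *A scheme of height one, using only values and gradients, minimizes the first coordinate over $\operatorname{argmin}g$ for every $g\in\mathcal G(\mathbb R^2)$.*

*Proof.* Write $f$ for the first coordinate and $Z=\{g=0\}$. Let $\{y_i\}$ be dense in $\mathbb R^2$. The compact convex sets
$$Z_n=\{z\in[0,1]^2:g(y_i)+\langle z-y_i,\nabla g(y_i)\rangle\le0\text{ for }i\le n\}$$
decrease to $Z$. Let $w_n$ be the minimal width of $Z_n$, and let $d_n$ be the length of the interval $f(Z_n)$. Define $x_n$ by the first applicable rule.

* (a) If $Z$ contains three noncollinear points among $y_1,\dots,y_n$, put $\beta_n=\min\{f(y_i):i\le n,\ y_i\in Z\}$. Take the point of least norm of $Z_n\cap\{f\le\beta_n\}$.
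* (b) If $d_n>\sqrt{w_n}$, take a minimizer of $f$ on $Z_n$.
* (c) Take the point of least norm of $Z_n$.

If $Z$ has interior points, then (a) applies for large $n$ and $\beta_n$ decreases to $\alpha_1$. Lemma 2.2 gives convergence to a solution. If $Z$ is a point, convergence follows from $x_n\in Z_n$.

In the remaining case, $Z$ is a segment of length $l>0$. Then (a) never applies and $w_n\to0$. If $f$ is not constant on $Z$, then (b) applies for large $n$, and $x_n$ converges to the unique solution by compactness. If $f$ is constant on $Z$, then
$$\tfrac12\,l\,d_n\le\operatorname{area}(Z_n)\le\sqrt2\,w_n .$$
So (c) applies for large $n$, and $x_n$ converges to a point of $Z=M_1$ by Lemma 2.2. □
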